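# CoDGraD on Arbitrary Networks: Linear Convergence at the Optimal Rate for Code-based Decentralized Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of workers that minimize a common objective by exchanging coded gradients, without a fusion center. Atallah, Rahnavard and Sun proposed the code-based distributed gradient descent algorithm (CoDGraD) for this problem. They proved sublinear convergence on a static network, assuming a spectral condition, bounded gradients and diminishing step sizes. We show that the same algorithm converges linearly to the exact minimizer without these assumptions. The stragglers may change arbitrarily, and the network may be disconnected at all times. The error of the worst worker contracts by the factor $\sqrt{1-\kappa^{-2}}$ per iteration, where $\kappa$ is the condition number of the coded problem. For arbitrary networks and initial vectors, this factor is exactly optimal among all methods that stay in the affine span of their information. We also obtain the optimal order $K^{-1/2}$ for convex objectives, and a faster rate on static networks with a spectral gap.

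## I. Introduction

Many tasks in learning, estimation and signal processing on networks require a minimizer $\bar{\mathbf x}$ of a sum
$$f(\mathbf x)=\sum_{l=1}^m f_l(\mathbf x),\qquad \mathbf x\in\mathbb R^N, \tag{I.1}$$
whose terms are stored at different workers. Without a fusion center, the basic method is distributed gradient descent, which alternates local gradient steps with averaging over neighbors [1], [2]. With a constant step size it generally reaches only a neighborhood of $\bar{\mathbf x}$ [3]. With diminishing step sizes it converges sublinearly, even when the local terms are nonconvex [4]. Correction terms restore exact linear convergence [5], [6], and optimal rates are known for static and time-varying networks [7], [8]. These guarantees require connectivity and deteriorate as the network mixes more slowly.

Slow or failed workers, called stragglers, are a further obstacle. In gradient coding [9], worker $j$ stores a combination $g_j=\sum_l b(j,l)f_l$. A decoding matrix $\mathbf A=(a(i,j))$ with $\mathbf{AB}=\mathbf 1_{n\times m}$, where $\mathbf B=(b(j,l))$, then gives
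$$f=\sum_{j=1}^n a(i,j)g_j,\qquad 1\le i\le n. \tag{I.2}$$
Atallah, Rahnavard and Sun [10] built the decentralized algorithm CoDGraD on (I.2). Their main result [10, Theorems V.1 and V.2] treats a convex $f$ that is strongly convex on a ball around $\bar{\mathbf x}$. It assumes bounded Lipschitz gradients $\nabla g_j$, a fixed matrix $\mathbf A$ satisfying a spectral condition, and step sizes with
$$\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty. \tag{I.3}$$
All workers then converge to $\bar{\mathbf x}$. For $\alpha_k=(k+a)^{-\theta}$ with $1/2<\theta<1$, the error bound obtained there is $O(k^{-\theta/2})$. Weaker assumptions on the objectives, approximate codes and time-varying stragglers are left open.

Coded gradients have also been studied in parameter-server networks with varying topology [11]. Li and Skoglund [12] combined stochastic gradient coding with gossip and obtained a sublinear bound that depends on the spectral gap. The closest uncoded analyses are [13] and [14], which measure how far each neighborhood's average gradient is from the global gradient. Identity (I.2) is a signed version of the case where this discrepancy vanishes. Even in that case, the bounds of [13] contain the inverse spectral gap and restrict the step size to be proportional to the gap. Finer descriptions of the role of topology in the stochastic method appear in [15], [16].

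### A. Objectives and Contributions

Our aim is to determine the worst-case rate of CoDGraD without changing its update rule. Let $L$ be the Lipschitz constant of the coded gradients, $\mu$ the strong convexity constant of $f$, and $1/w$ a bound on the $\ell^1$-norms of the decoding rows. Set $\kappa=L/(w\mu)$.

1. For every sequence of decoding matrices, CoDGraD with step size $w\mu/L^2$ contracts the largest error by $\sqrt{1-\kappa^{-2}}$ per iteration (Theorem III.1). A version for approximate codes and outdated messages also holds (Theorem III.3).
2. For convex $f$, the last iterate of every worker has objective error $O(K^{-1/2})$ after $K$ iterations. Under the hypotheses and step sizes of [10], the bound $O(k^{-\theta/2})$ improves to $O(\exp(-ck^{1-\theta}))$ (Theorem IV.1).
3. On a static network with spectral gap $\gamma$ and comparable decoding weights, step sizes of order $\sqrt\gamma/L$ are admissible. The time constant of convergence becomes $O(\kappa\min\{\kappa,\gamma^{-1/2}\})$ (Theorem V.1).
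4. No affine span method improves the factor in item 1 by any amount, or the order $K^{-1/2}$ in item 2 (Theorem VI.1). The orders in item 3 are sharp for CoDGraD with a constant step size (Theorem VI.2).

To our knowledge, linear convergence of CoDGraD has not been proved before, even on a static network. Our argument does not first establish consensus. Disagreement among a worker's neighbors corrupts its decoded gradient. Averaging those neighbors, however, reduces the squared distance to $\bar{\mathbf x}$ by exactly their variance, and this gain absorbs the corruption.

Contraction factors of the form $(1-2\alpha\mu+\alpha^2L^2)^{1/2}$ go back to Zarantonello [17]. Guille-Escuret et al. [18] proved that the resulting rate is exactly optimal for a single machine on a class containing nonconvex functions. Their lower bound and ours both use nested affine subspaces. Ours holds for $f=\frac\mu2\|\mathbf x\|^2$, so the difficulty comes entirely from the code and the network.

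### B. Organization and notations

Section II describes the algorithm. Sections III, IV and V contain the convergence theorems, Section VI the lower bounds, and Section VII the conclusions. The auxiliary results are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $t_+=\max(t,0)$. The largest error at iteration $k$ is
$$D(k)=\max_{1\le i\le n}\|\mathbf x_i(k)-\bar{\mathbf x}\|.$$

## II. The Code-based Distributed Gradient Descent Algorithm

At iteration $k$, worker $i$ decodes with a nonzero row of a matrix $\mathbf A_k=(a_k(i,j))$ satisfying (I.2). The support of this row consists of workers whose messages reach $i$. Set
$$w_i(k)=\Big(\sum_j|a_k(i,j)|\Big)^{-1},\qquad p_k(i,j)=w_i(k)|a_k(i,j)|.$$
In CoDGraD, worker $j$ forms the two vectors $\mathbf x_j(k)\mp\alpha_k\nabla g_j(\mathbf x_j(k))$, where $\alpha_k>0$. Worker $i$ takes the descent vector if $a_k(i,j)>0$ and the ascent vector if $a_k(i,j)<0$, and averages with weights $p_k(i,j)$. Thus
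$$\mathbf x_i(k+1)=\sum_jp_k(i,j)\mathbf x_j(k)-\alpha_kw_i(k)\sum_ja_k(i,j)\nabla g_j(\mathbf x_j(k)). \tag{II.1}$$
For $\mathbf A_k=\mathbf A$, this is [10, (II.3)]. The initial vectors are arbitrary.

### A. Conditions on the Network and the Coding Scheme

Throughout the paper we assume that
$$\|\nabla g_j(\mathbf x)-\nabla g_j(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|,\qquad w_i(k)\ge w>0 \tag{II.2}$$
for all $i,j,k,\mathbf x,\mathbf y$. Such a $w$ exists whenever the decoding rows come from a finite list, for instance one row per straggler pattern. The functions $g_j$ need not be convex. The matrices $\mathbf A_k$ may be chosen by an adversary who sees the iterates.

For a static network, we drop the index $k$ and put $\mathbf P=(p(i,j))$ and $\Gamma_i=\{j:a(i,j)\ne0\}$. The *spectral condition* says that $1$ is a simple eigenvalue of $\mathbf P$ and that all other eigenvalues have modulus less than one. By [10, Proposition II.2], this is equivalent to the condition imposed there. We use it only where stated.

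### B. A Single Update

When discussing one update of one worker, we abbreviate $a_k(i,j)$, $p_k(i,j)$, $w_i(k)$, $\alpha_k$, $\mathbf x_j(k)$ and $\mathbf x_i(k+1)$ to $a_j$, $p_j$, $\omega$, $\alpha$, $\mathbf x_j$ and $\mathbf x^+$. Define
$$\mathbf u=\sum_jp_j\mathbf x_j,\qquad \mathbf d=\omega\sum_ja_j\nabla g_j(\mathbf x_j),\qquad \mathbf G=\sum_ja_j\nabla g_j,$$
$$r(\mathbf z)=\Big(\sum_jp_j\|\mathbf x_j-\mathbf z\|^2\Big)^{1/2},\qquad v=r(\mathbf u).$$
Then $\mathbf x^+=\mathbf u-\alpha\mathbf d$, and $\mathbf G=\nabla f$ under (I.2). The numbers $p_j=\omega|a_j|$ sum to one. Hence $\omega\mathbf G$ is $L$-Lipschitz, and for every $\mathbf z$,
$$r(\mathbf z)^2=\|\mathbf u-\mathbf z\|^2+v^2, \tag{II.3}$$
$$\|\mathbf d-\omega\mathbf G(\mathbf z)\|\le L\sum_jp_j\|\mathbf x_j-\mathbf z\|\le L\,r(\mathbf z). \tag{II.4}$$

## III. Linear Convergence Property of the CoDGraD Algorithm

In this section we assume the restricted secant inequality [19]: for some $\mu>0$,
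$$\langle\nabla f(\mathbf z),\mathbf z-\bar{\mathbf x}\rangle\ge\mu\|\mathbf z-\bar{\mathbf x}\|^2,\qquad\mathbf z\in\mathbb R^N. \tag{III.1}$$
Every $\mu$-strongly convex function satisfies it. Put
$$q(\alpha)=\big(1-2\alpha w\mu+\alpha^2L^2\big)^{1/2}.$$

**Theorem III.1.** *Assume (I.2), (II.2) and (III.1). For all decoding matrices $\mathbf A_k$, step sizes $\alpha_k$ and initial vectors,*
$$D(k+1)\le q(\alpha_k)D(k),\qquad k\ge0. \tag{III.2}$$
*In particular, the step size $\alpha_k=w\mu/L^2$ gives*
$$D(k)\le(1-\kappa^{-2})^{k/2}D(0). \tag{III.3}$$
*Moreover, $D(k)\to0$ whenever $\sum_k\alpha_k=\infty$ and $\limsup_k\alpha_k<2w\mu/L^2$.*

Consensus follows at the same rate, since $\|\mathbf x_i(k)-\mathbf x_j(k)\|\le2D(k)$. The theorem rests on the next estimate, which does not require exact decoding. It is proved in Appendix A.

**Proposition III.2.** *Consider a single update. Let $t>0$ and $\delta\ge0$, and suppose that*
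$$\langle\mathbf G(\mathbf z),\mathbf z-\bar{\mathbf x}\rangle\ge\mu t^2-\delta t\quad\text{whenever }\|\mathbf z-\bar{\mathbf x}\|=t. \tag{III.4}$$
*Then*
$$\|\mathbf x^+-\bar{\mathbf x}\|\le\frac{r(\bar{\mathbf x})^2}{2t}+\frac t2\big(1-2\alpha\omega\mu+\alpha^2L^2\big)+\alpha\omega\delta. \tag{III.5}$$
*If (III.4) holds for all $t>0$, then $\omega\mu\le L$ and*
$$\|\mathbf x^+-\bar{\mathbf x}\|\le\big(1-2\alpha\omega\mu+\alpha^2L^2\big)^{1/2}r(\bar{\mathbf x})+\alpha\omega\delta. \tag{III.6}$$

*Proof of Theorem III.1.* Apply Proposition III.2 with $\delta=0$. It gives $w\mu\le L$, so $\kappa\ge1$ and $q$ is well defined. Since $\omega\ge w$ and $r(\bar{\mathbf x})\le D(k)$, inequality (III.6) implies (III.2). The identity $q(w\mu/L^2)^2=1-\kappa^{-2}$ gives (III.3). The last assertion follows from
$$q(\alpha)\le\exp\big(-w\mu\alpha+L^2\alpha^2/2\big). \tag{III.7}$$
∎

We next consider approximate codes, as in [20]. Replace (I.2) by
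$$\Big\|\sum_ja_k(i,j)\nabla g_j(\mathbf z)-\nabla f(\mathbf z)\Big\|\le\delta+\eta\|\mathbf z-\bar{\mathbf x}\|\quad\text{for all }i,k,\mathbf z. \tag{III.8}$$
For example, suppose that the rows of $\mathbf A_k\mathbf B-\mathbf 1_{n\times m}$ have $\ell^1$-norm at most $\varepsilon$ and that each $\nabla f_l$ is $L_0$-Lipschitz. Then (III.8) holds with $\eta=\varepsilon L_0$ and $\delta=\varepsilon\max_l\|\nabla f_l(\bar{\mathbf x})\|$.

We also allow messages to be $\tau$ iterations old. This means that both occurrences of $\mathbf x_j(k)$ in (II.1) are replaced by $\mathbf x_j(l)$, where $(k-\tau)_+\le l\le k$ and $l$ may depend on $i,j,k$.

**Theorem III.3.** *Assume (II.2), (III.1) and (III.8), with $\mu'=\mu-\eta>0$. If the delays are at most $\tau$ and $\alpha_k=w\mu'/L^2$, then*
$$D(k)\le\Big(1-\frac{(w\mu')^2}{2L^2}\Big)^{k/(\tau+1)}D(0)+\frac{2\delta}{\mu'}.$$

*Proof.* Condition (III.4) holds for all $t$ with $\mu'$ in place of $\mu$. Hence $\omega\mu'\le L$, and $\alpha^2L^2\le\alpha\omega\mu'\le1$. By (III.6),
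$$\|\mathbf x^+-\bar{\mathbf x}\|-\frac{2\delta}{\mu'}\le\Big(1-\frac{\alpha\omega\mu'}2\Big)\Big(r(\bar{\mathbf x})-\frac{2\delta}{\mu'}\Big).$$
Put $E(k)=(D(k)-2\delta/\mu')_+$ and $c=1-\alpha w\mu'/2$. Then $E(k+1)\le c\max_{(k-\tau)_+\le l\le k}E(l)$. Induction gives $E(k)\le c^{k/(\tau+1)}E(0)$. ∎

The final induction is the standard one for asynchronous maximum-norm contractions [21]. It was applied to uncoded distributed gradient descent with convex local functions in [22].

## IV. Convergence Property for Convex Objective Functions

In this section $f$ is convex, $\bar{\mathbf x}$ is any minimizer, and $F=f-f(\bar{\mathbf x})$.

**Theorem IV.1.** *Assume (I.2) and (II.2), and let $f$ be convex with a minimizer.*

*(i) If $K\ge1$ and $L^2\sum_{k<K}\alpha_k^2\le1/4$, then $D(K)^2\le2D(0)^2$ and*
$$\max_iF(\mathbf x_i(K))\le\frac{D(0)^2}w\max\Big\{\frac1{\sum_{k<K}\alpha_k},\ 2L^2\max_{k<K}\alpha_k\Big\}. \tag{IV.1}$$
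*In particular, $\alpha_k=1/(2L\sqrt K)$ gives*
$$\max_iF(\mathbf x_i(K))\le\frac{2LD(0)^2}{w\sqrt K}. \tag{IV.2}$$

*(ii) Under (I.3), the iterates are bounded and $\max_iF(\mathbf x_i(k))\to0$. All workers converge to one common minimizer if the minimizer is unique, or if the network is static and satisfies the spectral condition.*

*(iii) If (I.3) holds and (III.1) holds in some neighborhood of $\bar{\mathbf x}$, then*
$$D(k)=O\Big(\exp\Big(-w\mu\sum_{l<k}\alpha_l\Big)\Big).$$

Part (iii) contains the main theorem of [10]. For $\alpha_k=(k+a)^{-\theta}$, it gives
$$D(k)=O\Big(\exp\Big(-\frac{w\mu}{1-\theta}(k+a)^{1-\theta}\Big)\Big).$$

The proof needs two inequalities in which the variance $v^2$ appears on opposite sides. They are proved in Appendix B.

**Proposition IV.2.** *If $f$ is convex and $\alpha L\le1$, every update satisfies*
$$2\alpha\omega F(\mathbf x^+)+(1-2\alpha^2L^2)\|\mathbf x^+-\bar{\mathbf x}\|^2+\tfrac12v^2\le r(\bar{\mathbf x})^2, \tag{IV.3}$$
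$$F(\mathbf x^+)\le\sum_jp_jF(\mathbf x_j)+\frac{\alpha L^2}{2\omega}v^2. \tag{IV.4}$$

*Proof of Theorem IV.1.* (i) We adapt the usual potential function for gradient descent [23]. Let $\hat\alpha=\max_{k<K}\alpha_k$. For $0\le k\le K$, set
$$b_k=\prod_{l<k}(1-2\alpha_l^2L^2),\qquad S_k=\min\Big\{\sum_{l<k}\alpha_l,\ \frac1{2L^2\hat\alpha}\Big\},$$
$$\Phi_k(\mathbf x)=wS_kF(\mathbf x)+b_k\|\mathbf x-\bar{\mathbf x}\|^2.$$
The hypothesis gives $\alpha_kL\le1/2$ and $b_k\ge1/2$.

Multiply (IV.3) by $b_k$ and (IV.4) by $wS_k$, and add. The coefficient of $v^2$ is at least $1/4$ on the left and at most $S_k\alpha_kL^2/2\le1/4$ on the right. The coefficient of $F(\mathbf x^+)\ge0$ is at least $w(S_k+\alpha_k)\ge wS_{k+1}$. Therefore
$$\Phi_{k+1}(\mathbf x_i(k+1))\le\sum_jp_k(i,j)\Phi_k(\mathbf x_j(k)).$$
It follows that $\max_i\Phi_K(\mathbf x_i(K))\le D(0)^2$, which proves (i).

(ii) Choose $l_0$ with $L^2\sum_{k\ge l_0}\alpha_k^2\le1/4$. Part (i), started at time $l_0$, gives $D(l)^2\le2D(l_0)^2$ for $l\ge l_0$. Starting (IV.1) at such a time $l$ yields
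$$\limsup_{k\to\infty}\max_iF(\mathbf x_i(k))\le\frac{4L^2D(l_0)^2}w\sup_{k\ge l}\alpha_k.$$
The right side tends to zero as $l\to\infty$. Thus every cluster point is a minimizer, which settles the case of a unique minimizer.

Under the spectral condition, let $\boldsymbol\pi$ be the stationary probability vector of $\mathbf P$. Let $\mathbf Y(k)$ have rows $\mathbf x_i(k)-\sum_j\pi_j\mathbf x_j(k)$. Since the iterates are bounded,
$$\mathbf Y(k+1)=(\mathbf P-\mathbf 1\boldsymbol\pi^T)\mathbf Y(k)+O(\alpha_k).$$
The matrix $\mathbf P-\mathbf 1\boldsymbol\pi^T$ has spectral radius less than one, so $\mathbf Y(k)\to0$. Along a subsequence, all workers therefore converge to one minimizer. Take this minimizer as $\bar{\mathbf x}$. By (i), $D(k)^2\le2D(l)^2$ for $k\ge l\ge l_0$, so the whole sequence converges.

(iii) The set of minimizers is convex, and the local inequality excludes other critical points near $\bar{\mathbf x}$. Thus the minimizer is unique, and $D(k)\to0$ by (ii). If $D(k)=0$ at some time, it remains zero. Otherwise put $t=D(k)/q(\alpha_k)$ for large $k$. Since $q(\alpha_k)\to1$, condition (III.4) eventually holds for this $t$ with $\delta=0$. Inequality (III.5) then gives $D(k+1)\le q(\alpha_k)D(k)$. The conclusion follows from (III.7) and (I.3). ∎

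## V. Convergence Property on Static Networks

In this section we show that a spectral gap permits larger steps. Let $\mathbf P$ be fixed and irreducible, with stationary probability vector $\boldsymbol\pi$. Let $\sigma$ be its operator norm on the mean-zero subspace of $\ell^2(\boldsymbol\pi)$. Define
$$\gamma=1-\sigma^2,\qquad\tilde w=\sum_i\pi_iw_i,\qquad\chi=\sum_i\pi_iw_i^2/\tilde w^2.$$
We call $\gamma$ the spectral gap. For doubly stochastic $\mathbf P$ it is the mixing parameter of [13]. The number $\chi\ge1$ equals one when all decoding weights agree.

**Theorem V.1.** *Assume (I.2) and (II.2). Let $f$ be $\mu$-strongly convex, let $\gamma>0$, and use a constant step size $\alpha\le\sqrt{\gamma/\chi}/(6L)$. Then*
$$\sum_i\pi_i\|\mathbf x_i(k)-\bar{\mathbf x}\|^2\le T\Big(1-\frac1T\Big)^kD(0)^2,\qquad T=\frac{8\chi}\gamma+\frac2{\alpha\tilde w\mu}.$$

If $\chi/\gamma\le\kappa^2$, the largest of these step sizes gives $T\le20\kappa\sqrt{\chi/\gamma}$. Otherwise we use Theorem III.1. A suitable constant step size therefore achieves the time constant
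$$O\big(\kappa\min\{\kappa,\sqrt{\chi/\gamma}\}\big). \tag{V.1}$$

We compare the workers with a proximal point of their mean. This use of the Moreau envelope as a potential is borrowed from stochastic optimization [24]. Put $\rho=\gamma/(4\chi)$ and $\hat{\mathbf x}(k)=\sum_i\pi_i\mathbf x_i(k)$. The following proposition is proved in Appendix C.

**Proposition V.2.** *Under the hypotheses of Theorem V.1, suppose that $\alpha\tilde w\nabla f(\mathbf z)=\rho(\hat{\mathbf x}(k)-\mathbf z)$. Then*
$$\sum_i\pi_i\|\mathbf x_i(k+1)-\mathbf z\|^2\le\Big(1-\frac\rho2\Big)\sum_i\pi_i\|\mathbf x_i(k)-\mathbf z\|^2.$$

*Proof of Theorem V.1.* Set $\Lambda=2\alpha\tilde w/\rho$, $c=\rho/(\alpha\tilde w\mu)$ and
$$\Psi(k)=\min_{\mathbf z}\Big\{\Lambda F(\mathbf z)+\sum_i\pi_i\|\mathbf x_i(k)-\mathbf z\|^2\Big\}.$$
Let $\mathbf z$ attain the minimum, and write $R^2=\sum_i\pi_i\|\mathbf x_i(k)-\mathbf z\|^2$. The optimality condition for $\mathbf z$ is the hypothesis of Proposition V.2. Hence
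$$\Psi(k+1)\le\Psi(k)-\rho R^2/2.$$

Strong convexity gives $\frac\mu2\|\mathbf z-\bar{\mathbf x}\|^2\le F(\mathbf z)\le\|\nabla f(\mathbf z)\|^2/(2\mu)$. Multiplying by $\Lambda$, we obtain
$$c^{-1}\|\mathbf z-\bar{\mathbf x}\|^2\le\Lambda F(\mathbf z)\le c\|\hat{\mathbf x}(k)-\mathbf z\|^2\le cR^2. \tag{V.2}$$
Thus $\Psi(k)\le(1+c)R^2$. Since $T=2(1+c)/\rho$, it follows that $\Psi(k+1)\le(1-1/T)\Psi(k)$.

By the triangle and Cauchy–Schwarz inequalities and (V.2),
$$\sum_i\pi_i\|\mathbf x_i(k)-\bar{\mathbf x}\|^2\le(R+\|\mathbf z-\bar{\mathbf x}\|)^2\le(1+c)\Psi(k).$$
Finally, $1+c\le T$ and $\Psi(0)\le D(0)^2$. ∎

## VI. Optimality of the CoDGraD Algorithm

We first specify the competing methods, following the span models of [7] and [25]. Consider a static network in which worker $i$ receives messages only from $\Gamma_i$. Call an affine subspace *$i$-invariant* if it is mapped into itself by $\mathbf x\mapsto\mathbf x+\nabla g_i(\mathbf x)$.

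Let $\mathcal M_i(0)$ be the smallest $i$-invariant affine subspace containing $\mathbf x_i(0)$. Let $\mathcal M_i(k+1)$ be the smallest one containing $\mathcal M_j(k)$ for all $j\in\Gamma_i\cup\{i\}$. An *affine span method* is any method whose estimates satisfy $\mathbf x_i(k)\in\mathcal M_i(k)$.

Such a method may form any affine combination of known points and add any linear combination of known gradients. Its memory, message lengths and number of local gradient evaluations are unrestricted. The class contains CoDGraD and allows momentum, gradient tracking and adaptive step sizes.

**Theorem VI.1.** *Let $L,w,\mu>0$ with $\kappa>1$, and let $K\ge1$. There are a static network, quadratic functions $g_j$ and initial vectors with the following properties.*

*(a) Conditions (I.2), (II.2) and the spectral condition hold, with $f(\mathbf x)=\frac\mu2\|\mathbf x\|^2$ and $D(0)=1$.*

*(b) Every affine span method satisfies $D(K)\ge(1-\kappa^{-2})^{K/2}$.*

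Together with (III.3), this determines the minimax error for $\mu$-strongly convex objectives under (I.2) and (II.2):
$$\inf_{\text{affine span methods}}\ \sup_{\text{instances}}\ \frac{D(K)}{D(0)}=(1-\kappa^{-2})^{K/2}. \tag{VI.1}$$
CoDGraD attains this value for every $K$.

For the convex case, choose $\mu=L/(w\sqrt{2K})$. Then $(1-\kappa^{-2})^K\ge1/2$, so every affine span method has
$$\max_iF(\mathbf x_i(K))\ge\frac\mu4\ge\frac{LD(0)^2}{6w\sqrt K}.$$
Thus (IV.2) is optimal within a factor of $12$.

The supremum in (VI.1) ranges over all network sizes, dimensions and initial vectors, and our instance grows exponentially with $K$. Distinct initial vectors are essential: synchronized workers with a common initial vector could use (I.2) to reproduce a centralized accelerated method. For CoDGraD itself, the next theorem gives examples in dimension four that work for all $k$ at once.

**Theorem VI.2.** *Let $\kappa\ge3$. Consider CoDGraD with a constant step size $\alpha$ on static instances with $f(\mathbf x)=\frac\mu2\|\mathbf x\|^2$ on $\mathbb R^4$, quadratic $g_j$ satisfying (II.2), weights $w_i=w$, and primitive doubly stochastic $\mathbf P$.*

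*(i) For every $\alpha,\varepsilon>0$, some such instance has $D(k)=\lambda^kD(0)>0$ for all $k$, with $\lambda>q(\alpha)-\varepsilon$. In particular, the threshold $2w\mu/L^2$ in Theorem III.1 cannot be increased.*

*(ii) For every odd $M$ with $5\le M\le\kappa/2$, there is such a network with $4M^2$ workers and $\gamma=\frac38\sin^2(\pi/M)$ on which the following holds. For suitable initial vectors, CoDGraD diverges if $\alpha\ge9\sqrt\gamma/L$, and otherwise satisfies $D(k)\ge(1-9\sqrt\gamma/\kappa)^kD(0)>0$.*

Part (ii) shows that, for $\chi=1$, the step size in Theorem V.1 and the time constant (V.1) have the best possible orders.

In both constructions we specify only the functions $g_j$ and the matrix $\mathbf A$. To realize them as a gradient code, choose a basis $f_1,\dots,f_m$ of $\operatorname{span}\{g_j\}$ whose sum is $f$. The coordinates of the $g_j$ then form a matrix $\mathbf B$ with $\mathbf{AB}=\mathbf 1_{n\times m}$.

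Put $\nu=w\mu$ and $s=\sqrt{L^2-\nu^2}$. Both proofs use the following lemma, proved in Appendix D.

**Lemma VI.3.** *Let $\kappa>1$ and let $h\ge(\kappa+1)/(\kappa-1)$ be an integer. Let $\boldsymbol\zeta,\mathbf e_1,\dots,\mathbf e_h$ be orthonormal, and put $\mathcal E=\{\pm\mathbf e_1,\dots,\pm\mathbf e_h\}$. There are symmetric matrices $\mathbf H(\mathbf e)$, $\mathbf e\in\mathcal E$, of norm $L$, which act as $\nu\mathbf I$ on all vectors orthogonal to $\boldsymbol\zeta$ and $\mathcal E$, such that*
$$\frac1{2h}\sum_{\mathbf e\in\mathcal E}\mathbf H(\mathbf e)=\nu\mathbf I,\qquad\frac1{2h}\sum_{\mathbf e\in\mathcal E}\mathbf H(\mathbf e)\mathbf e=-s\boldsymbol\zeta. \tag{VI.2}$$

*Proof of Theorem VI.1.* **The network.** Fix $h$ as in Lemma VI.3. The workers are the vertices of the complete $2h$-ary tree of depth $K$, with root $o$. Write $|i|$ for the depth of $i$.

Each internal vertex decodes from its children. All leaves decode from the children of one fixed vertex of depth $K-1$. Every nonzero decoding coefficient is $1/(2hw)$, so $w_i=w$. Every row of $\mathbf P^{K+1}$ is uniform on that fixed group of leaves. Hence $\mathbf P$ has the simple eigenvalue $1$, and all its other eigenvalues are zero.

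**The functions.** Take an orthonormal basis consisting of a vector $\boldsymbol\zeta_o$ and $h$ vectors for each internal vertex $i$. Let $\mathcal E_i$ consist of these $h$ vectors and their negatives, and label the children of $i$ by $\mathcal E_i$. Define $\phi$ by $\sin\phi=\nu/L$ and $\cos\phi=s/L$. For the child $j$ of $i$ with label $\mathbf e$, put
$$\boldsymbol\zeta_j=\cos\phi\,\boldsymbol\zeta_i+\sin\phi\,\mathbf e.$$
Each $\boldsymbol\zeta_i$ is a unit vector in the span of $\boldsymbol\zeta_o$ and the sets $\mathcal E_l$ of the strict ancestors $l$ of $i$. Thus Lemma VI.3 applies to $(\boldsymbol\zeta_i,\mathcal E_i)$. Let $\mathbf H_j$ be the matrix it assigns to the label of $j$.

For every vertex $j$, set $\mathbf x_j(0)=\mathbf c_j=(\cos\phi)^{K-|j|}\boldsymbol\zeta_j$, so that $D(0)=1$. Define $g_o=0$ and
$$g_j(\mathbf x)=\tfrac12\langle\mathbf x,\mathbf H_j\mathbf x\rangle-\langle\mathbf x,\mathbf H_j\mathbf c_j\rangle,\qquad j\ne o.$$
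By (VI.2), the mean of $\mathbf H_j\boldsymbol\zeta_j$ over the children of $i$ is $(\nu\cos\phi-s\sin\phi)\boldsymbol\zeta_i=\mathbf 0$. The mean of their functions $g_j$ is therefore $\frac\nu2\|\mathbf x\|^2=wf(\mathbf x)$. This proves (a).

**The invariant subspaces.** Let $E_i$ be the span of all $\mathcal E_l$ with $l$ an internal vertex of the subtree rooted at $i$. For a leaf, $E_i=\{\mathbf 0\}$. Put $\mathcal A_i=\mathbf c_i+E_i$.

If $j$ is a child of $i$, then $\mathbf c_j-\mathbf c_i$ is a multiple of the label of $j$. Hence $\mathcal A_j\subset\mathcal A_i$. Moreover, $E_j$ is orthogonal to $\boldsymbol\zeta_i$ and $\mathcal E_i$, so
$$\nabla g_j(\mathbf x)=\mathbf H_j(\mathbf x-\mathbf c_j)=\nu(\mathbf x-\mathbf c_j)\in E_j,\qquad\mathbf x\in\mathcal A_j.$$
Thus $\mathcal A_j$ is $j$-invariant. The same holds for the root, since $g_o=0$.

We claim that $\mathcal M_i(k)\subset\mathcal A_i$ whenever $|i|+k\le K$. For $k=0$, this follows from invariance. If $|i|+k+1\le K$, then $i$ is internal and $\Gamma_i$ is its set of children. By induction, $\mathcal M_j(k)\subset\mathcal A_i$ for all $j\in\Gamma_i\cup\{i\}$. Invariance then gives $\mathcal M_i(k+1)\subset\mathcal A_i$.

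In particular, $\mathbf x_o(K)\in\mathbf c_o+E_o$. Since $E_o\perp\mathbf c_o$,
$$\|\mathbf x_o(K)\|\ge\|\mathbf c_o\|=(\cos\phi)^K=(1-\kappa^{-2})^{K/2}.$$
This proves (b). ∎

*Proof of Theorem VI.2.* **The network.** Let $M\ge3$ be odd, let $\phi$ be an integer multiple of $2\pi/M$, and let $0<\beta<1$. The workers are the pairs $(\mathbf t,\boldsymbol\epsilon)\in\mathbb Z_M^2\times\{\pm1\}^2$. The four workers with first coordinate $\mathbf t$ form group $\mathbf t$. Identify $\mathbb R^4$ with $\mathbb C^2$, and set
$$\boldsymbol\zeta(\mathbf t)=\tfrac1{\sqrt2}\big(e^{\mathrm it_1\phi},e^{\mathrm it_2\phi}\big),\qquad\mathbf e(\mathbf t,\boldsymbol\epsilon)=\tfrac{\mathrm i}{\sqrt2}\big(\epsilon_1e^{\mathrm it_1\phi},\epsilon_2e^{\mathrm it_2\phi}\big).$$
Then
$$\boldsymbol\zeta(\mathbf t\pm\boldsymbol\epsilon)=\cos\phi\,\boldsymbol\zeta(\mathbf t)\pm\sin\phi\,\mathbf e(\mathbf t,\boldsymbol\epsilon). \tag{VI.3}$$
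For fixed $\mathbf t$, the four vectors $\mathbf e(\mathbf t,\boldsymbol\epsilon)$ are an orthonormal pair in $\mathbb R^4$ and their negatives, all orthogonal to $\boldsymbol\zeta(\mathbf t)$. Since $\kappa\ge3$, Lemma VI.3 applies with $h=2$. Give worker $(\mathbf t,\boldsymbol\epsilon)$ the function $\frac12\langle\mathbf x,\mathbf H\mathbf x\rangle$, where $\mathbf H$ is the matrix assigned to $\mathbf e(\mathbf t,\boldsymbol\epsilon)$. The mean function of every group is $wf$.

Worker $(\mathbf t,\boldsymbol\epsilon)$ decodes with coefficient $(1\pm\beta)/(8w)$ on each member of group $\mathbf t\pm\boldsymbol\epsilon$. Then (I.2) holds, all weights equal $w$, and $\mathbf P$ is doubly stochastic. Appendix E shows that $\mathbf P$ is primitive and that
$$\gamma=\tfrac12(1-\beta^2)\sin^2(\pi/M). \tag{VI.4}$$

**An eigenvector.** The iteration is linear. Start worker $(\mathbf t,\boldsymbol\epsilon)$ at
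$$\cos\phi\,\boldsymbol\zeta(\mathbf t)+\beta\sin\phi\,\mathbf e(\mathbf t,\boldsymbol\epsilon)\ne\mathbf 0.$$
By (VI.2), the mean of $\mathbf x_j-\alpha\nabla g_j(\mathbf x_j)$ over group $\mathbf t$ is $\lambda\boldsymbol\zeta(\mathbf t)$, where
$$\lambda=(1-\alpha\nu)\cos\phi+\alpha\beta s\sin\phi. \tag{VI.5}$$
The next estimate of worker $(\mathbf t,\boldsymbol\epsilon)$ is therefore
$$\lambda\Big(\frac{1+\beta}2\boldsymbol\zeta(\mathbf t+\boldsymbol\epsilon)+\frac{1-\beta}2\boldsymbol\zeta(\mathbf t-\boldsymbol\epsilon)\Big).$$
By (VI.3), this is $\lambda$ times its initial vector. Hence $D(k)=|\lambda|^kD(0)$.

(i) As $M$ varies, the admissible angles $\phi$ are dense, and $\beta$ may be arbitrarily close to one. The supremum of (VI.5) is thus $((1-\alpha\nu)^2+\alpha^2s^2)^{1/2}=q(\alpha)$.

(ii) Take $\beta=1/2$ and $\phi=2\pi/M$. Then $\sin\phi\ge4/M\ge8/\kappa$, so $\nu\le\frac18L\sin\phi$. Also $s\ge3L/4$. Hence
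$$\lambda\ge\cos\phi+\tfrac14\alpha L\sin\phi.$$
This exceeds one when $\alpha L>4\tan(\pi/M)$. By (VI.4),
$$4\tan(\pi/M)\le\frac{4\sqrt{8\gamma/3}}{\cos(\pi/5)}<9\sqrt\gamma,$$
which proves divergence for $\alpha\ge9\sqrt\gamma/L$. For smaller $\alpha$, start all workers at the same nonzero vector. Each iteration multiplies it by $1-\alpha\nu\ge1-9\sqrt\gamma/\kappa>0$. ∎

## VII. Conclusions

For smooth coded functions and a strongly convex objective, exact decoding with bounded decoding rows makes CoDGraD a contraction, however the stragglers behave. With step size $w\mu/L^2$, it attains the exact minimax rate of affine span methods on arbitrary networks. It is also optimal up to a constant for convex objectives. A spectral gap is unnecessary for convergence, but it allows step sizes proportional to its square root.

All these rates depend on the code through $L/w$, which can be large. Minimizing this ratio for a given storage budget is a natural design problem. The minimax rate for a prescribed number of workers is not determined here.

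## Appendix

### A. Proof of Proposition III.2

Translate so that $\bar{\mathbf x}=\mathbf 0$, and let $\|\mathbf z\|=t$. By (III.4) and (II.4),
$$\begin{aligned}2\langle\mathbf z,\mathbf x^+\rangle&=2\langle\mathbf z,\mathbf u\rangle-2\alpha\omega\langle\mathbf z,\mathbf G(\mathbf z)\rangle-2\alpha\langle\mathbf z,\mathbf d-\omega\mathbf G(\mathbf z)\rangle\\&\le2\langle\mathbf z,\mathbf u\rangle-2\alpha\omega\mu t^2+2\alpha\omega\delta t+2\alpha Lt\,r(\mathbf z).\end{aligned}$$
The last term satisfies
$$2\alpha Lt\,r(\mathbf z)\le\alpha^2L^2t^2+r(\mathbf z)^2=\alpha^2L^2t^2+r(\mathbf 0)^2-2\langle\mathbf z,\mathbf u\rangle+t^2.$$
The terms containing $\mathbf u$ cancel, leaving
$$2\langle\mathbf z,\mathbf x^+\rangle\le r(\mathbf 0)^2+(1-2\alpha\omega\mu+\alpha^2L^2)t^2+2\alpha\omega\delta t.$$
Maximizing over $\|\mathbf z\|=t$ proves (III.5).

Now suppose that (III.4) holds for all $t$. Since $\omega\mathbf G$ is $L$-Lipschitz,
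$$\omega\mu t^2-\omega\delta t\le\omega\|\mathbf G(\mathbf 0)\|t+Lt^2.$$
Letting $t\to\infty$ gives $\omega\mu\le L$. Hence $1-2\alpha\omega\mu+\alpha^2L^2\ge(1-\alpha L)^2\ge0$. Taking the infimum over $t>0$ in (III.5) proves (III.6). ∎

### B. Proof of Proposition IV.2

The function $\omega f$ is convex and has an $L$-Lipschitz gradient. Therefore, for every $\mathbf z$,
$$\omega\big(f(\mathbf x^+)-f(\mathbf z)\big)\le\langle\omega\nabla f(\mathbf u),\mathbf x^+-\mathbf z\rangle+\tfrac L2\|\mathbf x^+-\mathbf u\|^2.$$
By (II.4), $\|\mathbf d-\omega\nabla f(\mathbf u)\|\le Lv$. Since $\alpha\mathbf d=\mathbf u-\mathbf x^+$, we also have
$$2\alpha\langle\mathbf d,\mathbf x^+-\mathbf z\rangle=\|\mathbf u-\mathbf z\|^2-\|\mathbf x^+-\mathbf z\|^2-\|\mathbf x^+-\mathbf u\|^2.$$
Combining these facts with $\alpha L\le1$ gives
$$2\alpha\omega\big(f(\mathbf x^+)-f(\mathbf z)\big)+\|\mathbf x^+-\mathbf z\|^2\le\|\mathbf u-\mathbf z\|^2+2\alpha Lv\|\mathbf x^+-\mathbf z\|.$$

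For $\mathbf z=\bar{\mathbf x}$, bound the last term by $v^2/2+2\alpha^2L^2\|\mathbf x^+-\bar{\mathbf x}\|^2$ and apply (II.3). This gives (IV.3).

For $\mathbf z=\mathbf u$, bound it by $\alpha^2L^2v^2+\|\mathbf x^+-\mathbf u\|^2$ and use $f(\mathbf u)\le\sum_jp_jf(\mathbf x_j)$. This gives (IV.4). ∎

### C. Proof of Proposition V.2

Let $\mathbf u_i,\mathbf d_i,v_i$ and $r_i=r_i(\mathbf z)$ be the quantities of Section II-B for worker $i$. Write $\hat{\mathbf x}=\hat{\mathbf x}(k)$ and
$$\mathbf b=\hat{\mathbf x}-\mathbf z,\qquad V=\sum_i\pi_i\|\mathbf x_i(k)-\hat{\mathbf x}\|^2,\qquad R^2=V+\|\mathbf b\|^2.$$
Stationarity gives $\sum_i\pi_i\mathbf u_i=\hat{\mathbf x}$ and $\sum_i\pi_ir_i^2=\sum_i\pi_i\|\mathbf x_i(k)-\mathbf z\|^2=R^2$. By (II.3) and the definition of $\gamma$,
$$\sum_i\pi_iv_i^2=V-\sum_i\pi_i\|\mathbf u_i-\hat{\mathbf x}\|^2\ge\gamma V.$$

Apply (II.4) at $\mathbf u_i$ and at $\mathbf z$, and use the monotonicity of $\nabla f$. This gives
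$$\langle\mathbf d_i,\mathbf u_i-\mathbf z\rangle\ge w_i\langle\nabla f(\mathbf z),\mathbf u_i-\mathbf z\rangle-Lv_ir_i,\qquad\|\mathbf d_i\|^2\le2w_i^2\|\nabla f(\mathbf z)\|^2+2L^2r_i^2.$$
Put $y_i=w_i/\tilde w$, so that $\alpha w_i\nabla f(\mathbf z)=\rho y_i\mathbf b$. Expand $\|\mathbf u_i-\mathbf z-\alpha\mathbf d_i\|^2$, and use (II.3) and $2\alpha Lv_ir_i\le v_i^2/2+2\alpha^2L^2r_i^2$. We obtain
$$\|\mathbf x_i(k+1)-\mathbf z\|^2\le(1+4\alpha^2L^2)r_i^2-\tfrac12v_i^2-2\rho y_i\langle\mathbf b,\mathbf u_i-\mathbf z\rangle+2\rho^2y_i^2\|\mathbf b\|^2.$$

Next,
$$\sum_i\pi_iy_i(\mathbf u_i-\mathbf z)=\mathbf b+\sum_i\pi_i(y_i-1)(\mathbf u_i-\hat{\mathbf x}),$$
and the last sum has norm at most $\sqrt{(\chi-1)V}$. Moreover,
$$2\|\mathbf b\|\sqrt{(\chi-1)V}\le\tfrac12\|\mathbf b\|^2+2(\chi-1)V.$$
Averaging over $i$ therefore yields
$$\sum_i\pi_i\|\mathbf x_i(k+1)-\mathbf z\|^2\le(1+4\alpha^2L^2)R^2-\Big(\frac\gamma2-2\rho(\chi-1)\Big)V-\Big(\frac{3\rho}2-2\rho^2\chi\Big)\|\mathbf b\|^2.$$
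Since $4\rho\chi=\gamma\le1$, the last two parentheses are equal to $2\rho$ and at least $\rho$, respectively. Also $4\alpha^2L^2\le\gamma/(9\chi)\le\rho/2$. The right side is thus at most $(1-\rho/2)R^2$. ∎

### D. Proof of Lemma VI.3

Note that $h\ge2$. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\operatorname{span}\mathcal E$, and define
$$\mathbf H(\mathbf e)=\nu\mathbf I-s(\boldsymbol\zeta\mathbf e^T+\mathbf e\boldsymbol\zeta^T)-2\nu\mathbf e\mathbf e^T+\frac{2\nu}{h-1}(\boldsymbol\Pi-\mathbf e\mathbf e^T).$$
On $\operatorname{span}\{\boldsymbol\zeta,\mathbf e\}$, its matrix is $\begin{pmatrix}\nu&-s\\-s&-\nu\end{pmatrix}$, with eigenvalues $\pm L$. On the range of $\boldsymbol\Pi-\mathbf e\mathbf e^T$, it is multiplication by $\nu(h+1)/(h-1)$, which is at most $L$ by the choice of $h$. On the remaining orthogonal complement, it is multiplication by $\nu$.

The means of $\mathbf e$ and $\mathbf e\mathbf e^T$ over $\mathcal E$ are $\mathbf 0$ and $\boldsymbol\Pi/h$. This gives the first identity in (VI.2). The second follows from $\mathbf H(\mathbf e)\mathbf e=-s\boldsymbol\zeta-\nu\mathbf e$. ∎

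### E. Proof of (VI.4)

Use uniform probability measures on the workers and on the groups. We have $\mathbf P=\mathbf{JQ}$, where $\mathbf Q$ averages over each group and
$$(\mathbf Jy)(\mathbf t,\boldsymbol\epsilon)=\frac{1+\beta}2y(\mathbf t+\boldsymbol\epsilon)+\frac{1-\beta}2y(\mathbf t-\boldsymbol\epsilon).$$
The map $\mathbf Q$ preserves means, has norm one, and is isometric on functions that are constant on groups. Hence $\sigma$ is the norm of $\mathbf J$ on mean-zero functions.

For $\boldsymbol\xi\in(2\pi/M)\mathbb Z_M^2$, the map $\mathbf J$ sends the character $e^{\mathrm i\boldsymbol\xi\cdot\mathbf t}$ to
$$e^{\mathrm i\boldsymbol\xi\cdot\mathbf t}\big(\cos(\boldsymbol\xi\cdot\boldsymbol\epsilon)+\mathrm i\beta\sin(\boldsymbol\xi\cdot\boldsymbol\epsilon)\big).$$
These images are mutually orthogonal, with squared norms
$$1-\tfrac12(1-\beta^2)\big(\sin^2(\xi_1+\xi_2)+\sin^2(\xi_1-\xi_2)\big).$$
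Since $M$ is odd, $\boldsymbol\xi\mapsto(\xi_1+\xi_2,\xi_1-\xi_2)$ permutes the nonzero frequencies. Also, the minimum of $\sin^2(2\pi l/M)$ over $l\not\equiv0\pmod M$ is $\sin^2(\pi/M)$. This proves (VI.4). Since $\sigma<1$, the powers of $\mathbf P$ converge to the uniform averaging matrix, so $\mathbf P$ is primitive. ∎
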